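# BOUNDED ONLINE ERROR FOR A CONSISTENT CALIBRATION KERNEL: PERTURBED TESTS AND THE PRICE OF SOUNDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth calibration, calibration distance and Laplace kernel calibration all have minimax rate $\Theta(\sqrt T)$ in online binary forecasting. Kernels with faster rates were recently found, but they can assign negligible error to badly miscalibrated forecasts. This suggests that $\sqrt T$ is the price of measuring calibration faithfully. We show that it is not. We construct a continuous kernel that is *consistent*, meaning that its normalized error is polynomially equivalent to the distance from calibration. For this kernel, a randomized forecaster who knows the horizon has *bounded* expected cumulative error against every adaptive adversary.

We then find the optimal trade-off. Call a family of tests *$a$-sound* if its normalized error is at least a constant times the $a$th power of the normalized smooth calibration error. One explicit oblivious adversary forces error $\Omega(T^{(3-a)/4})$ on every such family. For $1<a\le3$, consistent $a$-sound families come arbitrarily close to this exponent, and for $a>3$ they attain bounded error. These families are kernel unit balls whenever $a\ge2$. If the horizon is unknown and $a>3$, the best exponent lies between $1/(a+2)$ and $3/(a+3)$.

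## 1 INTRODUCTION

In each of $T$ rounds, a learner issues a forecast $p_t\in[0,1]$ and then sees an outcome $y_t\in\{0,1\}$. A family $\mathcal F$ of tests $f:[0,1]\to\mathbb R$ evaluates the forecasts through

$$S_f(T)=\sum_{t=1}^T(y_t-p_t)f(p_t),\qquad \mathrm{CE}_{\mathcal F,T}=\sup_{f\in\mathcal F}|S_f(T)|.$$

The family $\mathcal F_{\rm sm}$ of 1-Lipschitz tests bounded by one gives the *smooth calibration error* $\mathrm{smCE}_T$ (Kakade & Foster, 2008). The unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $K$ gives the *kernel calibration error* $\mathrm{kCE}_{K,T}$ (Vovk, 2007; Kumar et al., 2018).

Not every family measures calibration. Błasiok et al. (2023) ask that a measure be *consistent*, that is, polynomially related to the distance from calibration. By their comparison theorems, this amounts to requiring

$$c\left(\frac{\mathrm{smCE}_T}{T}\right)^{a}\ \le\ \frac{\mathrm{CE}_{\mathcal F,T}}{T}\ \le\ C\left(\frac{\mathrm{smCE}_T}{T}\right)^{a'} \tag{1}$$

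on all transcripts, for some positive $a,a',c,C$. We call the left inequality *$a$-soundness*.

**The gap between fast rates and sound tests.** Anonymous (2026) uses a pair of tests to prove that smooth calibration, calibration distance and many kernels have minimax rate $\Theta(\sqrt T)$. Ji & Gu (2026) also obtain the first two rates. Anonymous (2026) further exhibits kernels with rates $\Theta(\log T)$ and $\Theta(1)$, and asks which properties of a kernel decide its rate.

None of those fast kernels is sound. Their upper bounds are attained by learners with finitely many forecast values. On i.i.d. outcomes whose mean $q$ is not one of these values, the test $q-p$ shows that such a learner has linear smooth error. For $a$-sound families, the known $\sqrt T$ bound and Jensen's inequality give only $\Omega(T^{1-a/2})$. It thus remained possible that every consistent kernel has rate $\sqrt T$.

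**Why soundness seems to forbid fast rates.** Up to scaling, a sound family contains arbitrarily good approximations of the two tests that force $\sqrt T$ error. The finite-rank route to bounded error is also closed. It corrects every direction at a uniform speed, which is impossible in infinite rank (Anonymous, 2026, Appendix E.4). Finally, $\mathrm{CE}_{\mathcal F,T}$ is a seminorm of the residuals, so we cannot gain speed by raising an existing measure to a power.

**Contribution I: A lower bound from perturbed tests.** We show that two affine tests still force a score of order $\sqrt T$ after arbitrary perturbations of size $T^{-1/4}/64$. Consequently, every $a$-sound family has minimax error $\Omega(T^{(3-a)/4})$ (Section 2). The adversary is an explicit Markov chain that depends only on $T$.

**Contribution II: Consistent families that match it.** We give an algorithm for families in which every test can be corrected, although at a speed that may vanish polynomially (Section 3). We then build consistent families with this property (Section 4).

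1. *Bounded error.* For every $a>3$, some consistent $a$-sound kernel has minimax error $\Theta(1)$ when the horizon is known. No $a<3$ permits this.
2. *The optimal exponent.* With a known horizon, the infimum of the rate exponents of consistent $a$-sound families is $\max\{(3-a)/4,0\}$. For $a\ge2$, the infimum over kernels is the same.
3. *What bounded error requires.* Without the horizon, every sound family has polynomially growing error, although the exponent can be arbitrarily small. Every sound $C^\infty$ kernel has rate $\Theta(\sqrt T)$.

## 2 THE PERTURBED TWO-TEST LOWER BOUND

We write $\omega(p)=p(1-p)$ and $x_+=\max\{x,0\}$. The point of an interval $I$ nearest to $x$ is $\mathrm{clip}(x,I)$. Unspecified constants, including those in $\lesssim$ and $\gtrsim$, may depend on the fixed family and its parameters. They never depend on $T$.

**Definition 1** (Online protocol)**.** In round $t$, the learner announces a law on $[0,1]$ and privately draws $p_t$ from it. Nature chooses $y_t$ knowing the announcement and all earlier rounds, but not the draw. Both values are then revealed. An *oblivious* adversary samples all outcomes in advance, independently of the learner's randomness.

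**Definition 2** (Sound and consistent families)**.** A *test family* is a nonempty, convex, symmetric, compact set $\mathcal F\subset C[0,1]$. For $a\ge1$, it is *$a$-sound with constant $c$* if the left inequality in (1) holds for all transcripts of all lengths. It is *consistent* if both inequalities hold for some exponents. Its minimax error is

$$V_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{Nature}}\ \mathbb E[\mathrm{CE}_{\mathcal F,T}],$$

where the learner may depend on $T$. We apply these terms to a continuous kernel $K$ through its RKHS unit ball, and write $V_T(K)$.

These are the protocol and value of Anonymous (2026). Soundness has the following dual form.

**Lemma 1** (One-sided approximation)**.** *Let $\mathcal F$ be $a$-sound with constant $c$. For every $g\in\mathcal F_{\rm sm}$ and $\epsilon>0$, some $f\in c^{-1}\epsilon^{1-a}\mathcal F$ satisfies*

$$(y-p)\big(f(p)-g(p)\big)\ge-\epsilon\qquad(p\in[0,1],\ y\in\{0,1\}). \tag{2}$$

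Condition (2) says that $-\epsilon/(1-p)\le f(p)-g(p)\le\epsilon/p$. It puts no restriction on how fast $f-g$ oscillates.

**A martingale adversary.** Set $q_1=1/2$. In round $t$, draw $y_t\sim\mathrm{Bernoulli}(q_t)$ and update

$$q_{t+1}=q_t+\eta_t(y_t-q_t),\qquad \eta_t=\frac{\mathbf 1\{|q_t-1/2|\le1/8\}}{8\sqrt T}. \tag{3}$$

**Theorem 1** (Lower bound for sound families)**.** *Let $\mathcal F$ be $a$-sound with constant $c$. Against the oblivious adversary (3), every learner has*

$$\mathbb E[\mathrm{CE}_{\mathcal F,T}]\ \ge\ \frac{c}{2\cdot64^{a}}\,T^{(3-a)/4}.$$

*Proof sketch; full proof in Appendix B.2.* Score the whole transcript with the test $q_{T+1}-p$, which is a mixture of the two tests $-p$ and $1-p$. Since $(q_t)$ is a martingale, round $t$ contributes $(q_t-p_t)^2+\eta_t\omega(q_t)$ in expectation. Perturbing the tests by $\epsilon$ costs $O(\epsilon|q_t-p_t|)$, and the square absorbs all but $O(\epsilon^2)$ of this. As $\eta_t$ is of order $T^{-1/2}$, Lemma 1 is needed only at accuracy $\epsilon\approx T^{-1/4}$. □

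## 3 FAST RATES FROM A POLYNOMIAL MARGIN

If the outcome mean is $q$, the forecast $p$ lowers the score of $f$ by $(p-q)f(p)$ in expectation. We track the decrease that is available for every mean. Forecasts near the endpoints are discounted, because our features will be large there.

**Definition 3** (Correction margin)**.** Let $\tau_q(p)=\mathrm{clip}(p-q,[-\omega(p),\omega(p)])$. The *margin* of a test is

$$\mathrm{mar}(f)=\inf_{q\in[0,1]}\ \sup_{p\in[0,1]}\ \tau_q(p)f(p)\ \ge0 .$$

Let $H$ be a real Hilbert space and let $\psi:[0,1]\to H$ be any map. Let $\mathcal V\subset H$ be nonempty, closed, bounded, convex and symmetric. Write $f_v(p)=\langle v,\psi(p)\rangle$ and $|w|_{\mathcal V}=\max_{v\in\mathcal V}\langle v,w\rangle$.

**A balancing algorithm.** The learner splits the feature sum into a balance $X_t$ and a sum of discarded terms $w_t$. In round $t$, it tries to remove a fraction $1/n_t$ of the balance. The part of this correction that forecasts cannot deliver is discarded.

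**Algorithm 1** (given a schedule $(n_t)$, exponents $k,\ell$, and constants $C_0,C_1$). Start with $X_0=0$. In round $t$:

1. Set $u_t=-X_{t-1}/n_t$.
2. Choose a finitely supported law $\pi_t$ on pairs $(p,w)\in[0,1]\times H$ with $|w|_{\mathcal V}\le C_0\|u_t\|^k+n_t^{-k/2}$, such that for both $y\in\{0,1\}$,
$$\mathbb E_{\pi_t}\|X_{t-1}+(y-p)\psi(p)-w\|^\ell\le\big(\|X_{t-1}+u_t\|^2+C_1\big)^{\ell/2}. \tag{4}$$
3. Announce the law of $p$, draw $(p_t,w_t)\sim\pi_t$, and observe $y_t$.
4. Set $X_t=X_{t-1}+(y_t-p_t)\psi(p_t)-w_t$.

**Theorem 2** (Margin criterion)**.** *Let $\ell\ge2$ and $1<k\le\ell$. Suppose that for some $\kappa,c_0>0$,*

$$\omega(p)\|\psi(p)\|^\ell\le\kappa\quad(p\in[0,1]),\qquad \mathrm{mar}(f_v)\ge c_0\|v\|^{k/(k-1)}\quad(v\in\mathcal V). \tag{5}$$

*Then there are $C_0,C_1$ for which Step 2 is always feasible. If $n_t\ge1$ and $n_{t-1}\le n_t+1$ for all $t$, then against every adversary,*

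$$\mathbb E\Big[\max_{v\in\mathcal V}S_{f_v}(T)\Big]\ \lesssim\ \sqrt{n_T}+\sum_{t=1}^Tn_t^{-k/2}. \tag{6}$$

The proof is in Appendix C. We make no claim about running time. The countdown $n_t=T-t+1$ gives $O(T^{1-k/2})$ for $k<2$ and $O(1)$ for $k>2$. The schedule $n_t=t^{2/(k+1)}$ does not use the horizon and gives $O(T^{1/(k+1)})$.

## 4 TIGHT EXPONENTS FOR CONSISTENT CALIBRATION

### 4.1 A multiscale family of tests

Fix $a>1$, and put $s=a-1$ and $N=2^{12}$. Choose $0<\gamma\le\min\{1,s\}/20$ with $1/\gamma$ an integer. For each *level* $j\ge1$, set

$$\epsilon_j=N^{-j/\gamma},\qquad m_j=1/\epsilon_j,\qquad \delta_j=\epsilon_jN^{-2j}=\epsilon_j^{1+2\gamma},\qquad L_j=\lceil\log(1/\delta_j)\rceil .$$

Let $x(p)=\log\frac p{1-p}$ and $z_j(p)=\sin(2\pi x(p)/\delta_j)$. The level-$j$ *wave* is

$$W_j(p)=\epsilon_j\left(\frac{(z_j(p))_+}{p}-\frac{(-z_j(p))_+}{1-p}\right)\quad\text{if }|x(p)|\le L_j,$$

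and it is zero elsewhere. It is continuous, because $L_j/\delta_j$ is an integer. It swings between the two limits permitted by (2), so

$$(y-p)W_j(p)\ge-\epsilon_j. \tag{7}$$

A *period* is an interval $i\delta_j\le x\le(i+1)\delta_j$ inside $[-L_j,L_j]$, with $i$ an integer. Its *crest* is the point where $z_j=1$.

**Definition 4** (The tests)**.** A level-$j$ parameter is a vector $v_j=(\beta_j,\alpha_{j,0},\dots,\alpha_{j,m_j})$. It determines two continuous functions.

- The function $g_j$ has $g_j(0)=\alpha_{j,0}$ and slope $\alpha_{j,i}$ on $[(i-1)\epsilon_j,i\epsilon_j]$.
- The function $P_j$ equals $W_j$ times a *multiplier* that is constant on each period. From left to right, the multipliers cycle through
$$\beta_j+\alpha_{j,0},\ \ \beta_j-\alpha_{j,0},\ \ \dots,\ \ \beta_j+\alpha_{j,m_j},\ \ \beta_j-\alpha_{j,m_j}.$$

For $v=(v_j)_{j\ge1}$, let $f_v=\sum_j(g_j+P_j)$. Write

$$b_j=\|v_j\|_\infty,\qquad |v_j|^2=\beta_j^2+\alpha_{j,0}^2+\epsilon_j\sum_{i\ge1}\alpha_{j,i}^2 .$$

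The family is $\mathcal F_{a,\gamma}=\{f_v:v\in\mathcal V\}$, where

$$\mathcal V=\begin{cases}\{v:\ b_j\le\epsilon_j^s\text{ for all }j\},&1<a<2,\\[2pt] \{v:\ \sum_j\epsilon_j^{-2s}|v_j|^2\le1\},&a\ge2.\end{cases}$$

**Why the construction works.** If all multipliers lie in $[0,2]$, then by (7) the test $g_j+P_j$ scores almost as well as $g_j$. This gives soundness.

Yet every nonzero test can be corrected. Consider its dominant level $j$. If $\beta_j\ge b_j/2$, the wave creates an upward oscillation next to every possible mean. Otherwise, some multiplier is substantially negative. The test then takes a large negative value near $0$ and a large positive value near $1$, and one of these two forecasts lowers its score. Lemma D.2 makes this quantitative.

### 4.2 Optimal exponents and bounded error

**Theorem 3** (Matching upper bounds)**.** *Let $a>1$. Each $\mathcal F_{a,\gamma}$ is a consistent $a$-sound test family. If $a\ge2$, it is the RKHS unit ball of a continuous kernel $K_{a,\gamma}$. Moreover:*

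*(i) If $a\le3$ and $\rho>(3-a)/4$, then $V_T(\mathcal F_{a,\gamma})=O(T^\rho)$ for all sufficiently small $\gamma$.*

*(ii) If $a>3$, then $V_T(K_{a,\gamma})=\Theta(1)$ for all sufficiently small $\gamma$.*

*Proof sketch; full proof in Appendix D.* A test of size $b$ at level $j$ has margin at least about $b\epsilon_j^2$. In the critical case, membership in $\mathcal V$ forces $\epsilon_j\gtrsim b^{1/s}$. The margin is therefore at least about $b^{1+2/s}$. This is the margin condition in (5) with $k\approx(a+1)/2$, for which $1-k/2\approx(3-a)/4$. □

Theorems 1 and 3 identify the optimal exponent. At $a=4$, the upper comparison in (1) is even linear.

**Corollary 1** (A consistent kernel with bounded error)**.** *There are a continuous kernel $K$ and constants $c,C>0$ such that $V_T(K)=\Theta(1)$ and every transcript satisfies*

$$c\,(\mathrm{smCE}_T/T)^4\le \mathrm{kCE}_{K,T}/T\le C\,\mathrm{smCE}_T/T .$$

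### 4.3 What bounded error requires

The bounded-error learner counts down to a known horizon, and its kernel has limited smoothness. Neither feature can be removed.

**Theorem 4** (Unknown horizon)**.** *(i) If $\mathcal F$ is $a$-sound, then on i.i.d. fair bits every learner has $\max_{t\le T}\mathbb E[\mathrm{CE}_{\mathcal F,t}]=\Omega(T^{1/(a+2)})$.*

*(ii) If $a>3$ and $\gamma$ is sufficiently small, a single learner has $\mathbb E[\mathrm{kCE}_{K_{a,\gamma},T}]=O(T^{3/(a+3)})$ for all $T$ and all adversaries.*

**Proposition 1** (Smooth sound kernels are slow)**.** *Suppose that $K$ is $a$-sound and that its unit ball is bounded in $C^r[0,1]$ for an integer $r>a$. Then $V_T(K)=\Theta(\sqrt T)$. In particular, this holds for every sound $C^\infty$ kernel.*

The proofs are in Appendices B.3, B.4 and D.3.

We leave three cases open: bounded error at exactly $a=3$, whether kernels match the exponent $(3-a)/4$ for $1<a<2$, and the exact exponent when the horizon is unknown.

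## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Complete proofs appear in Appendices B–D.

## AI USE STATEMENT

An AI model developed the results and wrote the paper. The proofs have not been independently refereed.

## A ADDITIONAL RELATED WORK

### A.1 Consistent measures and their rates

Calibration against a general family of tests appears in Gopalan et al. (2022). Błasiok et al. (2023) introduce consistency and show that it holds for the Laplace kernel but fails for the Gaussian. They also show that smooth error is within a factor two of the lower distance to calibration, and quadratically related to the true distance. Our exponent $a$ is measured against smooth error, or equivalently the lower distance.

Square-root upper bounds are due to Vovk (2007) for kernels, and to Qiao & Zheng (2024) and Arunachaleswaran et al. (2025) for calibration distance.

### A.2 Lower bounds

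The use of two tests comes from Anonymous (2026). The closest adversary to (3) is that of Ji & Gu (2026), whose mean follows the learner's cumulative residual and is analyzed with affine tests. Our mean follows its own innovations, so it needs no knowledge of the learner. The $\sqrt T$ variation of a bounded martingale, which (3) exploits, is classical (Mertens & Zamir, 1977). Theorem 4(i) adapts the $T^{1/3}$ argument of Qiao & Zheng (2024) to approximate tests.

### A.3 Fast rates

Theorem 2 relaxes the strict correction condition of Anonymous (2026), which is related to the fast approachability conditions of Perchet & Mannor (2013). Working first with a known outcome mean is the minimax method of Hart (2022). Qiao & Zheng (2024) use a known horizon to cancel residuals on fair bits. Our learner likewise benefits from reporting something other than the outcome mean, the phenomenon studied by Haghtalab et al. (2024).

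## B LOWER BOUNDS

We use the following case of Sion's theorem (Sion, 1958). Take two convex subsets of topological vector spaces, one of them compact. If a payoff is continuous and affine in each argument separately, then its infimum and supremum over these sets can be exchanged.

### B.1 Proof of Lemma 1

Put $\Lambda=c^{-1}\epsilon^{1-a}$. For a probability law $\lambda$ on $[0,1]\times\{0,1\}$, let

$$\Gamma(\lambda)=\max_{f\in\Lambda\mathcal F}\mathbb E_\lambda\big[(y-p)(f(p)-g(p))\big].$$

Suppose first that $\lambda$ is the empirical law of a transcript, and let $\sigma=\mathrm{smCE}_T/T$. If $\sigma\le\epsilon$, the choice $f=0$ gives $\Gamma(\lambda)\ge-\epsilon$. If $\sigma>\epsilon$, soundness gives $\Gamma(\lambda)\ge\epsilon^{1-a}\sigma^a-\sigma\ge0$.

Empirical laws are weakly dense, and $\Gamma$ is weakly continuous because $\mathcal F$ is compact. Hence $\Gamma\ge-\epsilon$ everywhere. Sion's theorem and compactness supply one $f$ that works for all $\lambda$. Taking point masses gives (2). □

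We record one consequence. If $f,g$ satisfy (2) and $q\in[1/4,3/4]$, then

$$(q-p)\big(f(p)-g(p)\big)\ge-4\epsilon|q-p|. \tag{B.1}$$

Indeed, $f-g\ge-\epsilon/(1-p)\ge-4\epsilon$ for $p<q$, and $f-g\le\epsilon/p\le4\epsilon$ for $p>q$.

### B.2 Proof of Theorem 1

Take $\epsilon=T^{-1/4}/64$. Let $f_0,f_1\in\Lambda\mathcal F$ be the approximations of $-p$ and $1-p$ from Lemma 1. For $q\in[0,1]$, the test $f_q=(1-q)f_0+qf_1$ lies in $\Lambda\mathcal F$ and satisfies (2) with $g(p)=q-p$.

The process $(q_t)$ stays in $[1/4,3/4]$. It remains a martingale after conditioning on the learner's randomness. Since $f_q$ is affine in $q$,

$$\Lambda\,\mathbb E[\mathrm{CE}_{\mathcal F,T}]\ \ge\ \mathbb E\big[S_{f_{q_{T+1}}}(T)\big]=\sum_{t=1}^T\mathbb E\big[(y_t-p_t)f_{q_{t+1}}(p_t)\big].$$

Condition on the past and on $p_t=p$, and write $q=q_t$. The conditional mean of the $t$th term is

$$D_t=(q-p)f_q(p)+\eta_t\,\omega(q)\big(f_1(p)-f_0(p)\big).$$

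If $p\in[1/8,7/8]$, then $f_1(p)-f_0(p)\ge1-16\epsilon\ge1/2$. Also, (B.1) gives

$$(q-p)f_q(p)\ge(q-p)^2-4\epsilon|q-p|\ge-4\epsilon^2 .$$

If $p\notin[1/8,7/8]$, then $(q-p)^2\ge1/64\ge\epsilon$. Applying (2) to $f_{q_{t+1}}$ before averaging over $y_t$ gives

$$D_t\ge(q-p)^2+\eta_t\omega(q)-\epsilon\ge\eta_t\omega(q).$$

Since $\omega(q)\ge3/16$, both cases yield $D_t\ge\frac3{32}\eta_t-4\epsilon^2$.

Orthogonality of martingale increments gives $\mathbb E(q_t-1/2)^2\le1/256$. By Chebyshev's inequality, $\eta_t\ne0$ with probability at least $3/4$. Therefore

$$\Lambda\,\mathbb E[\mathrm{CE}_{\mathcal F,T}]\ge\frac{9\sqrt T}{1024}-\frac{\sqrt T}{1024}=\frac{\sqrt T}{128}.$$

Substituting the value of $\Lambda$ proves the theorem. □

### B.3 Proof of Theorem 4(i)

Let $M=\max\{1,\max_{t\le T}\mathbb E[\mathrm{CE}_{\mathcal F,t}]\}$. Apply Lemma 1 to $g\equiv1$ with $\epsilon=1/8$. This gives a test $d$, in a fixed multiple of $\mathcal F$, with values in $[1/2,3/2]$ on $[1/4,3/4]$. Let $\tilde d$ equal $d$ on that interval and $1$ elsewhere. As $d$ is bounded,

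$$|(y-p)d(p)-(y-\tfrac12)\tilde d(p)|\lesssim|p-\tfrac12| .$$

On a block of $n$ consecutive rounds, let $Z=\sum(y_t-\frac12)\tilde d(p_t)$. Its terms are martingale differences of modulus between $1/4$ and $3/4$. Thus $\mathbb EZ^2\ge n/16$, and Azuma's inequality gives $\mathbb EZ^4\lesssim n^2$. Hölder's inequality then gives $\mathbb E|Z|\gtrsim\sqrt n$. The score of $d$ on the block has expected modulus $O(M)$, so

$$\sqrt n\lesssim M+\sum_{t\in\text{block}}\mathbb E|p_t-\tfrac12| .$$

Choose $n=\lceil C'M^2\rceil$ with $C'$ large. If $n>T$, then $M\gtrsim\sqrt T$ and we are done. Otherwise, summing over $\lfloor T/n\rfloor$ disjoint blocks gives

$$\Delta:=\frac1T\sum_{t\le T}\mathbb E|p_t-\tfrac12|\gtrsim\frac1M .$$

Now let $f$ approximate $1/2-p$ as in Lemma 1, with $\epsilon=\Delta/8$. By (B.1) and Jensen's inequality, $\mathbb ES_f(T)\ge T\Delta^2/2$. Hence $M\gtrsim T\Delta^{a+1}\gtrsim TM^{-(a+1)}$, which proves the claim. □

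### B.4 Proof of Proposition 1

We use Theorem 4(ii) of Anonymous (2026). It gives $V_T(K)=\Theta(\sqrt T)$ if the RKHS contains $C^1$ tests $f,d$ such that, for some $p_*\in(0,1)$, we have $f>0$ on $[0,p_*)$, $f<0$ on $(p_*,1]$, $f'(p_*)<0$ and $d(p_*)\ne0$.

Let $f$ approximate $g(p)=1/2-p$ as in Lemma 1, and put $h=f-g$. On $I=[1/8,7/8]$ we have $|h|\le8\epsilon$. Since $r\ge2$, we also have $|h^{(r)}|\lesssim\epsilon^{1-a}$. The Landau–Kolmogorov inequality on $I$ gives

$$\|h'\|_\infty\lesssim\|h\|_\infty+\|h\|_\infty^{1-1/r}\|h^{(r)}\|_\infty^{1/r}\lesssim\epsilon^{1-a/r}.$$

For small $\epsilon$, it follows that $f'<0$ on $I$. By (2), $f>0$ on $[0,1/4]$ and $f<0$ on $[3/4,1]$. The test $d$ of Appendix B.3 is positive at the unique zero of $f$, so the criterion applies. □

## C THE MARGIN CRITERION

### C.1 Feasibility of one step

Fix $X,u\in H$ and a slack $\zeta>0$. Suppose first that $Y\sim\mathrm{Bernoulli}(q)$ for a known $q$.

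For each $p$, consider the law that forecasts $p$ with probability $\lambda$ and $q$ otherwise, where $\lambda\in[0,1]$ satisfies $\lambda(p-q)=\tau_q(p)$. Let $P$ be this forecast, and set $Z=(Y-P)\psi(P)$. Then $\mathbb EZ=-\tau_q(p)\psi(p)$. Moreover, $\mathbb E|Y-p|^\ell\le\mathbb E|Y-p|\le2\omega(p)+|p-q|$, so

$$\mathbb E\|Z\|^\ell\le3\omega(p)\|\psi(p)\|^\ell+2\omega(q)\|\psi(q)\|^\ell\le5\kappa .$$

Let $\mathcal D_q$ be the set of finite mixtures of these laws. The moment bound holds throughout $\mathcal D_q$. For each $v\in\mathcal V$, condition (5) and Young's inequality give

$$\inf_{\mathcal D_q}\ \langle v,\mathbb EZ-u\rangle\le\|v\|\|u\|-c_0\|v\|^{k/(k-1)}\le C_0\|u\|^k,$$

where $C_0$ depends only on $c_0$ and $k$. The set $\mathcal V$ is weakly compact, and the attainable means $\mathbb EZ$ form a convex subset of $H$. By Sion's theorem, some law in $\mathcal D_q$ has

$$|w|_{\mathcal V}\le C_0\|u\|^k+\zeta,\qquad\text{where } w=\mathbb EZ-u. \tag{C.1}$$

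Now $X+Z-w=A+\xi$, where $A=X+u$ and $\xi=Z-\mathbb EZ$. Here $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\ell\le5\cdot2^\ell\kappa$. The Hessian of $\|\cdot\|^\ell$ at a point $z$ has norm at most $\ell^2\|z\|^{\ell-2}$. Taylor's formula therefore gives a constant $C_2\ge1$, depending only on $\ell$ and $\kappa$, such that

$$\begin{aligned}\mathbb E\|A+\xi\|^\ell&\le\|A\|^\ell+\ell^2\,\mathbb E\big[(\|A\|+\|\xi\|)^{\ell-2}\|\xi\|^2\big]\\&\le\|A\|^\ell+C_2\max\{\|A\|^{\ell-2},1\}\ \le\ (\|A\|^2+C_2)^{\ell/2}.\end{aligned}$$

It remains to remove the knowledge of $q$. Consider all finitely supported laws on pairs $(p,w)$ with $w$ obeying the bound in (C.1). Each has two expected costs $\mathbb E\|X+(y-p)\psi(p)-w\|^\ell$, one for each $y$. These cost pairs form a convex subset of $\mathbb R^2$. For every $q\in[0,1]$, we have found one whose $q$-average is at most $(\|A\|^2+C_2)^{\ell/2}$. A second use of Sion's theorem gives a single law satisfying (4) for both outcomes, with $C_1=C_2+1$. Take $\zeta=n_t^{-k/2}$.

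### C.2 Proof of the error bound in Theorem 2

Only finitely many states are reachable in each round, so the strategy is measurable. Inequality (4) holds for both outcomes, and Nature does not see the fresh draw. It therefore holds conditionally on the past against any adversary.

Put $M_t=(\mathbb E\|X_t\|^\ell)^{2/\ell}$. Minkowski's inequality in $L^{\ell/2}$ gives

$$M_t\le(1-1/n_t)^2M_{t-1}+C_1 .$$

Since $(1-1/n)^2(n+1)\le n-1$ for $n\ge1$, induction yields $M_t\le C_1n_t$. As $k\le\ell$, we obtain

$$\mathbb E\|X_T\|\lesssim\sqrt{n_T},\qquad \mathbb E\|u_t\|^k\le n_t^{-k}\big(C_1(n_t+1)\big)^{k/2}\lesssim n_t^{-k/2}.$$

Finally, $\sum_t(y_t-p_t)\psi(p_t)=X_T+\sum_tw_t$. Apply the seminorm $|\cdot|_{\mathcal V}$, and use the bound on $w_t$ and the boundedness of $\mathcal V$. This proves (6). □

## D THE CONSISTENT FAMILIES

### D.1 Basic estimates and consistency

By definition, $\epsilon_j^{1/2}b_j\le|v_j|\le2b_j$. Also, $s-1/2\ge s/2$ when $a\ge2$. Both choices of $\mathcal V$ therefore satisfy

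$$|v_j|\le2\epsilon_j^s,\qquad b_j\le\epsilon_j^{s/2}. \tag{D.1}$$

In the coordinate $x$, we have $dp/dx=\omega$ and $|d\log\omega/dx|\le1$. The functions $1/p$ and $1/(1-p)$ and their $x$-derivatives have modulus at most $1/\omega$. Multipliers have modulus at most $2b_j$. Hence, with derivatives taken almost everywhere,

$$|g_j|\le2b_j,\qquad \mathrm{Lip}(g_j)\le b_j,\qquad |P_j|\le\frac{2b_j\epsilon_j}{\omega},\qquad\left|\frac{dP_j}{dx}\right|\le\frac{16b_jN^{2j}}{\omega}. \tag{D.2}$$

On the support of $W_j$, we have $\omega\ge e^{-L_j}/4\ge\delta_j/11$. It follows that

$$\|g_j+P_j\|_\infty\lesssim b_j\epsilon_j^{-2\gamma}\le\epsilon_j^{s/4},\qquad \mathrm{Lip}(g_j+P_j)\lesssim b_j\epsilon_j^{-2-6\gamma}\le\epsilon_j^{-3}. \tag{D.3}$$

**Lemma D.1** (Consistency)**.** *$\mathcal F_{a,\gamma}$ is a consistent $a$-sound test family. For $a\ge2$, it is the RKHS unit ball of a continuous kernel.*

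*Proof.* By (D.3), the series for $f_v$ converges uniformly in $p$ and in $v\in\mathcal V$. The set $\mathcal V$ is compact under coordinatewise convergence, so its linear image $\mathcal F_{a,\gamma}$ is a test family.

For $a\ge2$, the set $\mathcal V$ is the unit ball of a Hilbert space. Let $\phi(p)$ represent $v\mapsto f_v(p)$ in that space. Equicontinuity of the family makes $\phi$ continuous. The required kernel is $K_{a,\gamma}(p,q)=\langle\phi(p),\phi(q)\rangle$.

Fix a transcript and let $\sigma=\mathrm{smCE}_T/T\le1$. Splitting the series at level $J$ and using (D.3) gives

$$\mathrm{CE}_{\mathcal F_{a,\gamma},T}/T\lesssim\epsilon_J^{-3}\sigma+\epsilon_J^{s/4}.$$

Choose $\epsilon_J$ of order $\sigma^{1/4}$, or let $J\to\infty$ if $\sigma=0$. This proves the right inequality in (1).

For soundness, assume $\sigma>0$ and take $g\in\mathcal F_{\rm sm}$ with $S_g(T)=\sigma T$. Let $j$ be the first level with $\epsilon_j\le\sigma/6$, so that $\epsilon_j\gtrsim\sigma$. Let $g_j$ interpolate $g$ at the multiples of $\epsilon_j$. Set $\beta_j=1$, and set all other levels to zero.

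Then $\|g-g_j\|_\infty\le\epsilon_j$, and all multipliers lie in $[0,2]$. By (7),

$$S_{f_v}(T)\ge(\sigma-3\epsilon_j)T\ge\sigma T/2 .$$

Since $\frac12\epsilon_j^sv\in\mathcal V$, the normalized error is at least $\epsilon_j^s\sigma/4\gtrsim\sigma^a$. □

### D.2 Every nonzero test can be corrected

**Lemma D.2** (Margin at the dominant level)**.** *Let $v\in\mathcal V$ be nonzero, and let $j$ maximize $N^jb_j$. Then*

$$\mathrm{mar}(f_v)\ge\begin{cases}b_j\epsilon_j/15,&\beta_j<b_j/2,\\ b_j\epsilon_j\delta_j/15,&\beta_j\ge b_j/2.\end{cases}$$

*Proof.* A maximizer exists, since $N^ib_i\le\epsilon_i^{s/2-\gamma}\to0$. Drop the index $j$ from $b,\beta,\epsilon,\delta,L$, and write

$$f_v=P_j+h+R,\qquad h=\sum_ig_i+\sum_{i<j}P_i,\qquad R=\sum_{i>j}P_i .$$

Maximality gives $b_i\le N^{j-i}b$ for every $i$. Summing (D.2) and using $N^{2j}=\epsilon/\delta$, we obtain

$$\Big|\sum_ig_i\Big|\le2bN^j,\qquad \left|\frac{dh}{dx}\right|\le bN^j+\frac{16bN^{2j}}{(N-1)\omega}\le\frac{18\,b\epsilon}{N\delta\,\omega},\qquad |R|\le\frac{3b\epsilon}{N\omega}. \tag{D.4}$$

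We need two facts about the level-$j$ multipliers.

- Any three consecutive periods contain a pair $\beta\pm\alpha_{j,i}$, and hence a multiplier of at least $\beta$.
- Any $1/\delta$ consecutive periods contain every multiplier, because $1/\delta\ge2(m_j+1)$.

The reflection $f(p)\mapsto-f(1-p)$, $q\mapsto1-q$ preserves $\sup_p\tau_q(p)f(p)$. It also preserves the waves, the bounds (D.4) and these two facts. In each case below, we may therefore place $q$ on whichever side of $1/2$ is convenient.

*Crests near zero.* Suppose that $x(p)\in[-L,-L+3]$. All coarser waves vanish at $p$, since $L_i\le L-3$ for $i<j$. Also, $\omega(p)\le p\le e^3\delta\le21\delta$. Thus (D.4) gives

$$\omega(p)\,|f_v(p)-P_j(p)|\le45\,b\epsilon/N .$$

At a crest, $\omega(p)W_j(p)=\epsilon(1-p)\ge\epsilon/2$. So if the multiplier of the crest has modulus at least $b/2$, then $f_v(p)$ has the sign of that multiplier, and

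$$\omega(p)\,|f_v(p)|\ge b\epsilon/5 . \tag{D.5}$$

*Case 1: $\beta<b/2$.* Assume $q\ge1/2$. Either $\max_i|\alpha_{j,i}|=b$ or $\beta=-b$. In both situations, some multiplier is at most $-b/2$. Choose a crest $p$ with this multiplier and with $x(p)\in[-L,-L+1]$. Then $q-p\ge1/4$, so $\tau_q(p)=-\omega(p)$. By (D.5), $\tau_q(p)f_v(p)\ge b\epsilon/5$.

For the remaining cases, let $\beta\ge b/2$ and assume $q\le1/2$.

*Case 2: $q=0$ or $x(q)\le-L+1$.* Choose a crest $p$ with multiplier at least $b/2$ and with $x(p)\in[-L+2,-L+3]$. Integrating $dp/dx=\omega$ over $[x(p)-1,x(p)]$ gives $p-q\ge\omega(p)/3$. By (D.5), $\tau_q(p)f_v(p)\ge b\epsilon/15$.

*Case 3: $-L+1<x(q)\le0$.* Choose a zero $p_-$ of $W_j$ with $x(q)-x(p_-)\in[\delta,2\delta]$. The interval $[x(q)+\delta,x(q)+5\delta]$ contains three whole periods. Choose in it a crest $p_+$ with multiplier at least $b/2$.

Since $\delta\le N^{-3}$, every $p\in[p_-,p_+]$ satisfies $\omega(p)/\omega(q)\in[0.99,1.01]$ and $1-p\ge0.49$. Therefore

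$$P_j(p_+)-P_j(p_-)\ge\frac{b\epsilon}{2p_+}\ge\frac{0.24\,b\epsilon}{\omega(q)} .$$

By (D.4), the values of $h+R$ at the two points differ by at most

$$\frac{(7\cdot18+2\cdot3)\,b\epsilon}{0.99\,N\omega(q)}\le\frac{0.04\,b\epsilon}{\omega(q)} .$$

Thus one of $f_v(p_+)$ and $-f_v(p_-)$ is at least $b\epsilon/(10\,\omega(q))$. Both $\tau_q(p_+)$ and $-\tau_q(p_-)$ are at least $0.99\,\delta\,\omega(q)$. One of the two forecasts therefore has $\tau_q(p)f_v(p)\ge b\epsilon\delta/15$. □

### D.3 Verifying the margin criterion

Fix $\ell\ge2$ and put $\theta=\frac12-\frac1\ell+3\gamma$. Assume that $\theta+\gamma<s$, which holds for both choices of $\ell$ made below. Let $H$ be the Hilbert space of parameters with

$$\|v\|^2=\sum_j\epsilon_j^{-2\theta}|v_j|^2<\infty .$$

By (D.1), $\mathcal V$ is a closed bounded subset of $H$. This auxiliary norm is weaker than the one defining the kernel.

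**Lemma D.3** (Moments and polynomial margin)**.** *There is a map $\psi:[0,1]\to H$ with $f_v(p)=\langle v,\psi(p)\rangle$ and $\sup_p\omega(p)\|\psi(p)\|^\ell<\infty$. Moreover, every $v\in\mathcal V$ satisfies*

$$\mathrm{mar}(f_v)\gtrsim\|v\|^\mu,\qquad \mu=\frac{s+2+2\gamma}{s-2\gamma}\cdot\frac{s}{s-\theta-\gamma}.$$

*Proof.* Cauchy–Schwarz gives $|g_j|\le2|v_j|$. Using (D.2), the bound $b_j\le\epsilon_j^{-1/2}|v_j|$, and $\omega\ge\delta_j/11$ on the support of $W_j$, we get

$$\omega^{1/\ell}|P_j|\le22\,|v_j|\,\epsilon_j^{1/2}\delta_j^{-(1-1/\ell)}\le22\,|v_j|\,\epsilon_j^{\gamma-\theta}.$$

Summing over $j$ shows that $\omega(p)^{1/\ell}|f_v(p)|\lesssim\|v\|$ for all $v\in H$. At $p\in\{0,1\}$ all waves vanish, so $|f_v(p)|\lesssim\|v\|$ there. The Riesz representers $\psi(p)$ thus exist and have the stated bound.

Now let $v\in\mathcal V$ be nonzero, and let $j$ be as in Lemma D.2. Put $b=b_j\le1$ and $B=N^jb=\epsilon_j^{-\gamma}b$. By (D.1), $\epsilon_j\ge b^{2/s}$, and hence $B\le b^{1-2\gamma/s}$.

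In the first case of Lemma D.2, the margin is at least $b^{1+2/s}/15$. In the second, $b\le2\beta_j\le4\epsilon_j^s$, so $\epsilon_j\delta_j\gtrsim b^{(2+2\gamma)/s}$. In both cases,

$$\mathrm{mar}(f_v)\gtrsim b^{(s+2+2\gamma)/s}\ge B^{(s+2+2\gamma)/(s-2\gamma)} .$$

Finally, every level $i$ has

$$|v_i|\le2\min\{B,\epsilon_i^s\}\le2B^{1-(\theta+\gamma)/s}\,\epsilon_i^{\theta+\gamma}.$$

Thus $\|v\|\lesssim B^{1-(\theta+\gamma)/s}$, and the margin bound follows. □

Let $\mu'=\mu/(\mu-1)$. Because $\mathcal V$ is bounded, Lemma D.3 verifies (5) for every $k$ with $1<k\le\min\{\mu',\ell\}$.

*Proof of Theorem 3.* The structural claims are Lemma D.1. Choose $\ell>2$ by $\frac12-\frac1\ell=\gamma$, so that $\theta=4\gamma$. Take $k=\min\{\mu',\ell\}$ and $n_t=T-t+1$. As $\gamma\to0$, the exponent $\mu$ decreases to $(s+2)/s$, so $\mu'$ increases to $(a+1)/2$.

If $a\le3$, then $k=\mu'<2$. Theorem 2 gives error $O(T^{1-k/2})$, and $1-k/2\to(3-a)/4$. This proves (i).

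If $a>3$, then $k>2$ for small $\gamma$, and (6) is bounded uniformly in $T$. For the matching lower bound, soundness on transcripts of length one shows that $\min_p\|\phi(p)\|>0$. The two possible final outcomes give feature sums that differ by $\phi(p_T)$. A fair final bit therefore forces expected error at least $\frac12\min_p\|\phi(p)\|$. This proves (ii). □

*Proof of Corollary 1.* Take $a=4$ in Theorem 3(ii). Then $b_j\le\epsilon_j^{5/2}$, so (D.3) gives $\mathrm{Lip}(g_j+P_j)\lesssim\epsilon_j^{1/2-6\gamma}$. This is summable, since $\gamma\le1/20$. The RKHS unit ball thus lies in a fixed multiple of $\mathcal F_{\rm sm}$. □

*Proof of Theorem 4(ii).* Take $k=a/3>1$ and $\ell=\max\{2,k\}$. Since $\theta\le\frac12+3\gamma$, the limit of $\mu$ as $\gamma\to0$ is at most $(s+2)/(s-\frac12)$. The limit of $\mu'$ is therefore at least $2(a+1)/5>k$, and (5) holds for small $\gamma$. With $n_t=t^{2/(k+1)}$, both terms in (6) are $O(T^{1/(k+1)})=O(T^{3/(a+3)})$. □
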